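# Local Algorithms for Approximate Sampling and Counting in Matroids, by Reduction to Finding a Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective resistance of an edge is the probability that it belongs to a random spanning tree. Local algorithms for this probability, and for the number of spanning trees, rely on random walks and on the Laplacian determinant. These tools do not count the bases of a general matroid.

We show that in every matroid on $m$ elements, $\mathrm{poly}(1/\varepsilon)$ calls to a procedure that finds *some* basis of a given minor suffice for two tasks: sampling a set within expected Hamming distance $\varepsilon m$ of a uniformly random basis, and estimating the logarithm of the number of bases within $\varepsilon m$. The procedure may err on a $\mathrm{poly}(\varepsilon)$ fraction of the elements, and the reduction preserves locality. We then use regularized effective resistances to find bases locally, in characteristic zero, for integer matrices with bounded absolute row and column sums. Generic entries are also allowed. Both tasks can therefore be solved with a number of queries independent of $m$ for the simplicial, transversal and rigidity matroids of bounded-degree inputs in any fixed dimension.

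## 1 Introduction

A local algorithm answers a question about a large input after reading a small part of it. Peng, Lopatta, Yoshida and Goranci [23] gave such algorithms for the effective resistance $R_G(s,t)$. One of them truncates a Neumann series for the inverse Laplacian. Another writes $R_G(s,t)$ as a ratio of two spanning tree counts and applies the estimator of Lyons and Oveis Gharan [21], which approximates each count within a factor $e^{\varepsilon n}$.

These quantities make sense in any matroid. Spanning trees become bases, and the resistance of an edge becomes the fraction of bases containing a given element. Examples of bases include the spanning trees of a simplicial complex, the maximal matchable subsets of one side of a bipartite graph, and the minimally rigid spanning subgraphs of a rigid graph.

The methods for graphs do not carry over. For a matrix $V$ of full row rank, the analogue of the Laplacian determinant is $\det(VV^\top)=\sum_B\det(V_B)^2$, which gives different bases different weights. Moreover, this determinant is not local. If $P$ is the cyclic shift on $m$ coordinates, then $|\det(I-2P)|=2^m-1$, while erasing one off-diagonal entry makes the determinant $1$. This leads to the following question.

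> *Which matroids allow their bases to be sampled and counted locally?*

Our general results treat the matroid as a black box. For the applications, the input is a matrix whose entries are integers, or integer polynomials of degree at most one in some indeterminates. We call it *$d$-sparse* if the absolute values of all coefficients in any one row or column sum to at most $d$, where $d\ge2$. Its matroid is given by linear independence of the $m$ columns in characteristic zero. The algorithm knows $m$ and may make these queries:

- *column query*: list the nonzero entries of a given column;
- *row query*: list the nonzero entries of a given row;
- *uniform sampling*: draw a random column.

**Our contributions.** Sampling a basis is at least as hard as finding one. We prove a converse, up to additive error $\varepsilon m$.

- For **every matroid**, $\mathrm{poly}(1/\varepsilon)$ calls to an approximate basis finder for its minors produce a set within expected Hamming distance $\varepsilon m$ of a uniform basis (Theorem 4.1). They also give the logarithm of the number of bases within $\varepsilon m$ (Theorem 4.7). Both results extend to the Tutte polynomial at any fixed $x,y\ge1$ with $(x-1)(y-1)\le1$, and hence to independent sets and spanning sets.
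- Consequently, a class of matroids has constant-query approximate samplers for the bases of its minors **if and only if** it has constant-query approximate finders for them. With a rank oracle, both tasks take $\mathrm{poly}(1/\varepsilon)$ adaptive rounds in every matroid (Corollary 4.8).
- Every $d$-sparse matrix has a local finder, which thresholds a regularized effective resistance (Theorem 4.9). Its number of bases can therefore be estimated within a factor $e^{\varepsilon m}$ with $\exp(d^{\mathrm{poly}(1/\varepsilon)})$ queries (Corollary 4.10). No mixing or expansion assumption is needed.

To our knowledge, these are the first constant-query estimators for the number of bases of bounded-degree simplicial, transversal and rigidity matroids.

Some averaging over the elements is unavoidable. Already in bounded-degree graphs, approximating the resistance of one prescribed edge within a factor $1.01$ takes $\Omega(n)$ queries [7].

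## 2 Related work

*Effective resistance.* The Neumann series approach of [23] builds on Andoni, Krauthgamer and Pogrow [3]. Faster algorithms and lower bounds for a single pair appear in [13, 14, 26]. These bounds depend on the spectral gap. We use the same series, with a regularization that supplies the gap.

*Local counting in graphs.* Lyons [20] proved that the normalized logarithm of the number of spanning trees converges along locally convergent sequences of bounded-degree connected graphs. Bencs and Csikvári [5] treated forests in regular graphs of large girth. The closest result to ours is the recent paper [24]. It proves convergence along all bounded-degree locally convergent graph sequences for the number of forests, and for the random cluster model with cluster weight below one. Thus qualitative locality of counting is already known for graphic matroids. Our contribution is the reduction for arbitrary matroids and its application to sparse matrices. Montanari and Ren [22] prove a locality theorem of a similar kind for Ising models under a spectral condition.

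*Local estimation of rank.* Constant-query algorithms are known for the number of connected components [8], for Betti numbers [16], and for the rank of sparsity matroids [17]. Our finder for graphs follows [8]. Our use of integrality in Section 4.3 is the idea behind Lück's approximation theorem [19].

*Counting matroid bases.* Anari, Liu, Oveis Gharan and Vinzant [2] gave an FPRAS using log-concave polynomials; see also [6, 12]. Their guarantee is much stronger than ours, but their Markov chain is sequential and reads the whole input. Barvinok and Samorodnitsky [4] bound the exponential growth rate of an arbitrary set family with a few optimization calls. Their upper and lower bounds do not meet in general.

*Techniques.* Our chain is an inexact version of the field dynamics of [10]. Entropy contraction for the exact dynamics comes from [1, 9, 11]. Tracking relative entropy along an inexact chain is familiar from [25], and Claim 4.6 is related to Karger's sampling arguments for matroids [18]. The new ingredients are a smoothing of the rank function that preserves log-concavity, and an argument that charges the error of simultaneous updates to the decrease in relative entropy.

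## 3 Preliminaries

Let $M$ be a matroid on a set $E$ of $m$ elements, with rank function $r$ and closure operator $\mathrm{cl}$. Logarithms are natural, and $0^0=1$. The Tutte polynomial is
$$T_M(x,y)=\sum_{A\subseteq E}(x-1)^{r(E)-r(A)}(y-1)^{|A|-r(A)}.$$

Call $(x,y)$ *admissible* if $x,y\ge1$ and $(x-1)(y-1)\le1$. Let $\pi_{x,y}$ be the distribution on subsets proportional to the summands. At $(1,1)$, $(2,1)$ and $(1,2)$, it is uniform on bases, independent sets and spanning sets, respectively.

The polynomial $T_M$ has nonnegative coefficients and total degree at most $m$. So for $\sigma>0$, $x'=\max(x,1+\sigma)$ and $y'=\max(y,1+\sigma)$,
$$T_M(x,y)\le T_M(x',y')\le e^{\sigma m}\,T_M(x,y).\tag{1}$$
If $\sigma\le1$ and $x,y\le1+1/\sigma$, then $(x',y')$ is again admissible, and $x'-1,\,y'-1\in[\sigma,1/\sigma]$.

**Definition 3.1.** A random set $X\subseteq E$ is *$\varepsilon$-close* to a distribution $\pi$ if it can be coupled with $A\sim\pi$ so that $\mathbb E|X\triangle A|\le\varepsilon m$.

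For $A,N\subseteq E$, a *basis of $N$ over $A$* is a minimal set $I\subseteq N$ with $N\subseteq\mathrm{cl}(A\cup I)$. These are the bases of the minor obtained by contracting $A$ and restricting to $N\setminus A$. For any such $I$ and any $e\in N$,
$$e\notin\mathrm{cl}(A\cup(N-e))\ \Longrightarrow\ e\in I\ \Longrightarrow\ e\notin\mathrm{cl}(A).\tag{2}$$

**Definition 3.2.** An *$\eta$-finder* is a randomized procedure that, given any $A,N\subseteq E$, returns a subset of $N$ whose expected Hamming distance to the nearest basis of $N$ over $A$ is at most $\eta m$. Each call uses fresh randomness.

**Definition 3.3.** A procedure returning a subset of $E$ is *$L$-local* if, once its random choices are fixed, membership of any given element in its output can be decided with at most $L$ queries. For a finder, we also count membership queries to $A$ and $N$. We always take $L\ge2$.

**Log-concavity.** Let $\mu$ be a strictly positive distribution on the subsets of a finite set $\Omega$. It is *strongly log-concave* if, for each $B\subseteq\Omega$, the polynomial $\sum_{X\supseteq B}\mu(X)\prod_{z\in X\setminus B}t_z$ is log-concave on the positive orthant.

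**Lemma 3.4** ([9, Theorem 1.14 and Proposition 3.8]). *Suppose that for every $X\subsetneq\Omega$, the matrix indexed by $\Omega\setminus X$ with diagonal entries $1$ and off-diagonal entries*
$$1-\frac{\mu(X+z+z')\,\mu(X)}{\mu(X+z)\,\mu(X+z')}$$
*is positive semidefinite. Then $\mu$ is strongly log-concave.*

We write $\mathrm{KL}$ for relative entropy. The next lemma follows from known arguments [1, 9, 11, 12], and Appendix B gives a proof.

**Lemma 3.5.** *Let $\mu$ be strongly log-concave, and let $\nu$ be any distribution on subsets of $\Omega$.*

1. *Let $\nu_t,\mu_t$ be obtained by keeping each point of the random set independently with probability $t$. Then $\mathrm{KL}(\nu_t\|\mu_t)\le t\,\mathrm{KL}(\nu\|\mu)$.*
2. *Suppose that $F(X)$ depends on only $m$ points of $\Omega$ and changes by at most $1$ when a point is added. Then $|\mathbb E_\nu F-\mathbb E_\mu F|\le\mathrm{KL}(\nu\|\mu)/\lambda+\lambda m$ for all $\lambda\in(0,1]$.*

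## 4 The Local Algorithms

### 4.1 An algorithm for sampling based on finding bases

**High-level idea.** A natural chain repeatedly deletes a few random elements and inserts a few others, favouring those outside the current span. To finish in a number of rounds independent of $m$, it must update a constant fraction of the elements at once. The difficulty is that a small update can change the status of every element. This happens in the uniform matroid of rank $m/2$ when the current set has size near $m/2$.

We therefore add sparse auxiliary sets, arranged in levels. The yes-or-no question "is $e$ spanned?" is replaced by the first level at which $e$ becomes spanned. Say that $e$ is fragile at level $j$ if a small random insertion moves this first level from above $j$ to below $j$.

A rank computation shows that few of the elements just deleted from level $j$ are fragile there. The target distribution, however, would put a fixed share of all fragile elements at that level. Hence, if many elements are fragile, the deletion step must have removed much relative entropy. Updating higher levels geometrically faster makes this gain exceed the error caused by fragility.

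**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $\eta=\mathrm{poly}(\varepsilon)$ with the following property. For every matroid $M$, every admissible $(x,y)$ and every $\eta$-finder, Algorithm 1 makes $\mathrm{poly}(1/\varepsilon)$ calls to the finder and returns a set that is $\varepsilon$-close to $\pi_{x,y}$. If the finder is $L$-local, then the algorithm is $L^{\mathrm{poly}(1/\varepsilon)}$-local.*

**On the choice of parameters.** Let $\sigma=1/\lceil144/\varepsilon^2\rceil$. If $x>1+1/\sigma$, then $\pi_{x,y}(A+e)\le\sigma\pi_{x,y}(A)$ for all $e\notin A$, so we may return $\emptyset$. Symmetrically, if $y>1+1/\sigma$, we return $E$.

Otherwise, take $x',y'$ as in (1), and put $a=1/(x'-1)$ and $b=y'-1$. Then $\sigma\le b\le a\le1/\sigma$. Without optimizing the exponents, set
$$h=\sigma^{33},\quad\theta=\sigma^{38},\quad s=\sigma^{72},\quad\delta=\sigma^{109},\quad\eta=\sigma^{147},\quad K=\sigma^{-111}.$$
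Let $J=\lfloor\log(a/b)/h\rfloor+1$ and $\Lambda=e^{hJ}$. Then
$$a/b\le\Lambda\le e^ha/b\le\sigma^{-3},\qquad hJ\le\sigma^{-1},\qquad J\le\sigma^{-34}.$$

Define
$$u_0=\delta,\qquad u_j=\delta(1-e^{-9h})e^{10hj}\quad(1\le j\le J).$$
For $0\le j<J$, the deletion probabilities and insertion odds are
$$\delta_0=u_0/b,\qquad\delta_j=u_j/\theta\quad(j\ge1),\qquad o_j(k)=u_j\,e^{h\max(k-j,0)}.$$
For $j\ge1$ we have $9h\delta\le u_j\le u_J\le9h\delta\Lambda^{10}\le\sigma^2\delta$. Substitution now gives
$$\sigma\delta\le\delta_j\le\tfrac12,\qquad\sum_{j<J}o_j(J)\le s,\qquad J\theta\Lambda\le\sigma,\tag{3}$$
$$u_J\le\sigma^2\delta,\qquad s\sum_{1\le j<J}\delta_j\le\sigma^2\delta,\qquad2hJ^2\eta\le\sigma^2\delta.\tag{4}$$

A *state* is a subset $X$ of $\Omega=E\times\{0,\dots,J-1\}$. We call $z=(e,j)$ a *site* of level $j$. Let $X_j=\{e:(e,j)\in X\}$ and $X_{\le j}=X_0\cup\dots\cup X_j$. Inserting a site with odds $o$ means inserting it with probability $o/(1+o)$.

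> **Algorithm 1:** Sample-Levels$(M,x,y,\varepsilon)$
>
> 1. Handle the two extreme cases as above. Otherwise set $X\leftarrow\emptyset$.
> 2. Repeat $K$ times:
>    - (a) Form $Y$ by deleting each $(e,j)\in X$ independently with probability $\delta_j$.
>    - (b) Assign each $e\in E$ independently and uniformly to one of $1/s$ batches.
>    - (c) For every level $i$ and batch $B$, call the finder on $(Y_{\le i},B)$. Let $\tilde\tau_e$ be the number of these calls whose output contains $e$.
>    - (d) Form the new $X$ from $Y$ by inserting each $(e,j)\notin Y$ independently with odds $o_j(\tilde\tau_e)$.
> 3. Return $X_0$.

**Proof of Theorem 4.1.** There are at most $KJ/s\le\sigma^{-217}$ calls. Outside these calls, each element uses only its own random choices and its own earlier answers. Let $q_i$ be the number of queries needed to obtain one element's answers in the first $i$ calls. Then $q_i\le q_{i-1}+L(1+q_{i-1})$, so $q_i\le(1+L)^i$. This proves the locality bound.

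For correctness, define
$$w(X)=b^{|X_0|}\,\theta^{|X|-|X_0|}\exp\Big(h\sum_{i=0}^{J-1}r(X_{\le i})\Big),\qquad Z=\sum_Xw(X),\qquad\mu=w/Z.$$
Let $\tau_e(X)\in\{0,\dots,J\}$ count the levels $i$ with $e\notin\mathrm{cl}(X_{\le i})$. These levels are exactly $0,\dots,\tau_e(X)-1$, and $\tau_e$ is nonincreasing in $X$. For $z=(e,j)\notin X$,
$$\delta_j\,\frac{w(X+z)}{w(X)}=o_j(\tau_e(X)).\tag{5}$$
When a subset of $E$ is used as a state, we place it at level $0$.

**Lemma 4.2.** *The distribution $\mu$ is strongly log-concave, and $\mathrm{KL}(\pi_{x,y}\|\mu)\le3\sigma m$.*

*Proof.* Fix $X$. For sites $z=(e,j)$ and $z'=(f,k)$ outside $X$, let $n(z,z')$ count the levels $i\ge\max(j,k)$ such that
$$e,f\notin\mathrm{cl}(X_{\le i})\quad\text{and}\quad\mathrm{cl}(X_{\le i}+e)=\mathrm{cl}(X_{\le i}+f).$$
For $z\ne z'$, the matrix entry in Lemma 3.4 is $1-e^{-hn(z,z')}$.

Equality of the two closures persists at all higher levels. So if $n(z,z')>0$, then $\tau_e(X)=\tau_f(X)$, and the counted levels form an interval ending at $\tau_e(X)-1$. For an integer $t\ge1$, it follows that $n(z,z')\ge t$ exactly when $\tau_e(X)=\tau_f(X)$ and level $\tau_e(X)-t$ is counted.

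This relation is symmetric and transitive. Its indicator matrix $N_t$ is therefore a direct sum of all-ones blocks and a zero block. Hence
$$\big(1-e^{-hn(z,z')}\big)_{z,z'}=\sum_{t\ge1}\big(e^{-h(t-1)}-e^{-ht}\big)N_t$$
is positive semidefinite. Raising its diagonal to $1$ preserves this property, so Lemma 3.4 applies.

For the second statement, every $A\subseteq E$ satisfies
$$w(A)=b^{|A|}\Lambda^{r(A)}\ge a^{r(A)}b^{|A|-r(A)}\ge a^{r(E)}\,T_M(x,y)\,\pi_{x,y}(A).$$
Adding a site of positive level multiplies $w$ by at most $\theta\Lambda$. By (1) and (3),
$$Z\le(1+\theta\Lambda)^{Jm}e^{hm}a^{r(E)}T_M(x',y')\le e^{3\sigma m}a^{r(E)}T_M(x,y).$$
Thus $\pi_{x,y}(A)\le e^{3\sigma m}\mu(A)$ for every $A$. ∎

The main step is the following contraction estimate.

**Lemma 4.3.** *If the state has law $\nu$ before a round and law $\nu'$ after it, then*
$$\mathrm{KL}(\nu'\|\mu)\le\big(1-\tfrac12\sigma\delta\big)\mathrm{KL}(\nu\|\mu)+3\sigma^2\delta m.$$

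*Proof.* Let $\nu^\downarrow$ and $\mu^\downarrow$ be the laws of $Y$ when $X\sim\nu$ and $X\sim\mu$, respectively. Let $P_Y^\nu$ and $P_Y$ be the corresponding conditional laws of the deleted set $X\setminus Y$. Then
$$P_Y(U)\propto w(Y\cup U)\prod_{(e,j)\in U}\delta_j,\qquad U\subseteq\Omega\setminus Y.$$
By (5), the odds of $(e,j)\in U$ under $P_Y$, given all other sites, lie in $[u_j,\,o_j(\tau_e(Y))]$.

From now on, $X\sim\nu$. Put $\Gamma=\mathbb E\,\mathrm{KL}(P_Y^\nu\|P_Y)$. The chain rule gives
$$\Gamma=\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu^\downarrow\|\mu^\downarrow).$$
Step (a) can be performed by first deleting each site with probability $\sigma\delta$ and then deleting further sites. Lemma 3.5(1) and data processing therefore give
$$\Gamma\ge\sigma\delta\,\mathrm{KL}(\nu\|\mu).\tag{6}$$

Given $Y$, the batches and the finder's answers, the inserted set has a product law $\tilde P$. By data processing, the chain rule and convexity,
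$$\mathrm{KL}(\nu'\|\mu)\le\mathrm{KL}(\nu\|\mu)-\Gamma+\mathbb E\,\mathrm{KL}(\tilde P\|P_Y).\tag{7}$$

To bound the last term, let $S\subseteq E$ contain each element independently with probability $s$, independently of everything else. For $z=(e,j)$, define
$$g_z(Y)=o_j(\tau_e(Y))\ \mathbb E_S\log\frac{o_j(\tau_e(Y))}{o_j(\tau_e(Y\cup S))},$$
$$f_z(Y)=\mathbb P_S\big[\tau_e(Y\cup S)<j<\tau_e(Y)\big].$$
Both are nonnegative, and $f_z(Y)=0$ if $z\in Y$ or $j=0$. The total fragility of $Y$ is $\Phi(Y)=\sum_{(e,j)\in\Omega}u_jf_{(e,j)}(Y)$. We prove three claims.

**Claim 4.4.** $\ \mathbb E\,\mathrm{KL}(\tilde P\|P_Y)\le2\,\mathbb E\sum_zg_z(Y)+2hJ^2\eta m.$

*Proof.* For each call in the round, fix a true basis nearest to the returned set. Call $e$ *wrong* if these two sets differ at $e$ in some call. The expected number of wrong elements is at most $(J/s)\eta m$. Let $B_e$ be the batch of $e$ with $e$ removed. If $e$ is not wrong, then (2) gives
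$$\tau_e(Y\cup B_e)\le\tilde\tau_e\le\tau_e(Y).\tag{8}$$

Order the sites arbitrarily, and let $U_{<z}$ be the part of $U$ before $z$. By (5), $\log(\tilde P(U)/P_Y(U))$ differs by a constant from
$$\varphi(U)=\sum_{z=(e,j)\in U}\log\frac{o_j(\tilde\tau_e)}{o_j(\tau_e(Y\cup U_{<z}))}.$$
Consequently,
$$\mathrm{KL}(\tilde P\|P_Y)\le\mathrm{KL}(\tilde P\|P_Y)+\mathrm{KL}(P_Y\|\tilde P)=\mathbb E_{\tilde P}\varphi-\mathbb E_{P_Y}\varphi.$$

Each logarithm in $\varphi$ has absolute value at most $hJ$. Under either law, the expected number of sites of a given element in $U$ is at most $s$, by (3). Wrong elements therefore contribute at most $2shJ\cdot(J/s)\eta m$ in expectation.

Now let $z=(e,j)\notin Y$, where $e$ is not wrong. Under both laws, $z\in U$ has probability at most $o_j(\tau_e(Y))$.

Under $\tilde P$, the set $U_{<z}$ is independent of the event $z\in U$. Its projection to $E$ contains elements independently, each with probability at most $s$, so it can be coupled to lie inside $S$. Under this coupling, $\tau_e(Y\cup U_{<z})\ge\tau_e(Y\cup S)$. With the upper bound in (8), this shows that $z$ contributes at most $g_z(Y)$ to $\mathbb E_{\tilde P}\varphi$.

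By monotonicity and the lower bound in (8), the contribution of $z$ to $-\mathbb E_{P_Y}\varphi$ is at most
$$o_j(\tau_e(Y))\log\frac{o_j(\tau_e(Y))}{o_j(\tau_e(Y\cup B_e))}.$$
This expression is nonnegative for every site, so we may sum it over all sites. The set $B_e$ is independent of $Y$ and distributed as $S-e$. The average of the expression over the batches is therefore at most $g_z(Y)$. ∎

**Claim 4.5.** *For every $Y$, we have $\sum_zg_z(Y)\le\frac18\big(\Phi(Y)+u_Jm\big)$.*

*Proof.* The definition of $u_j$ gives the telescoping identity $\sum_{j\le i}u_je^{-hj}=\delta e^{9hi}$. For integers $0\le k\le\tau\le J$, it follows that
$$\begin{aligned}
\sum_{j<J}o_j(\tau)\log\frac{o_j(\tau)}{o_j(k)}
&=h\sum_{i=k}^{\tau-1}\sum_{j\le i}u_je^{h(\tau-j)}\\
&=\delta he^{h\tau}\,\frac{e^{9h\tau}-e^{9hk}}{e^{9h}-1}
\ \le\ \frac\delta9\big(e^{10h\tau}-e^{10hk}\big).
\end{aligned}$$
By concavity of $1-e^{-t}$,
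$$\sum_{j=k+1}^{\tau}u_j=\delta\,\frac{1-e^{-9h}}{1-e^{-10h}}\big(e^{10h\tau}-e^{10hk}\big)\ge\frac{9\delta}{10}\big(e^{10h\tau}-e^{10hk}\big).$$
Since $10/81<1/8$, the first sum is at most $\frac18\big(u_J+\sum_{k<j<\tau}u_j\big)$. Substitute $\tau=\tau_e(Y)$ and $k=\tau_e(Y\cup S)$, average over $S$, and sum over $e$. ∎

**Claim 4.6.** $\ \frac12\mathbb E\,\Phi(Y)\le\Gamma+2sm\sum_{1\le j<J}\delta_j.$

*Proof.* Fix $Y$ and reveal $U\sim P_Y$ one site at a time. A site of level $j$ has conditional probability at least $u_j/(1+u_j)\ge\frac45u_j$. Also, $1-e^{-f}\ge\frac58f$ on $[0,1]$. Thus
$$\mathbb E_{P_Y}\exp\Big(-\sum_{z\in U}f_z(Y)\Big)\le\exp\big(-\tfrac12\Phi(Y)\big).$$
Applying the variational inequality (A.1) and averaging over $Y$ gives
$$\Gamma\ge\tfrac12\mathbb E\,\Phi(Y)-\mathbb E\sum_{z\in X\setminus Y}f_z(Y).\tag{9}$$

Fix a level $j\ge1$. Deletions are independent, so each $z=(e,j)$ satisfies
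$$\mathbb E\big[\mathbf 1_{z\in X\setminus Y}f_z(Y)\big]=\frac{\delta_j}{1-\delta_j}\,\mathbb E\big[\mathbf 1_{z\in Y}f_z(Y-z)\big].\tag{10}$$
The sum over $e$ of the expectations on the right equals $\mathbb E|W|$, where
$$W=\big\{e\in Y_j:\ e\notin\mathrm{cl}(Y_{\le j-1}\cup(Y_j-e)),\ \ e\in\mathrm{cl}(Y_{\le j-1}\cup S)\big\}.$$
The first condition makes $W$ independent over $Y_{\le j-1}$. The second then gives
$$|W|=r(Y_{\le j-1}\cup W)-r(Y_{\le j-1})\le|S|.$$
By (10), level $j$ contributes at most $2\delta_jsm$ to the last term of (9). ∎

The three claims and (4) give
$$\mathbb E\,\mathrm{KL}(\tilde P\|P_Y)\le\frac\Gamma2+m\Big(s\sum_{1\le j<J}\delta_j+\frac{u_J}4+2hJ^2\eta\Big)\le\frac\Gamma2+3\sigma^2\delta m.$$
Together with (6) and (7), this proves Lemma 4.3. ∎

We now finish the proof of the theorem. The initial state $\emptyset$ has relative entropy
$$\log Z\le m\log(1+b\Lambda)+Jm\theta\Lambda\le m\log(1+2/\sigma)+\sigma m\le m/\sigma.$$
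Since $(1-\sigma\delta/2)^K\le e^{-1/(2\sigma)}\le\sigma^2$, Lemma 4.3 shows that the final law $\nu$ satisfies $\mathrm{KL}(\nu\|\mu)\le\sigma m+6\sigma m$.

Let $F$ be a function of $X_0$ that is $1$-Lipschitz in Hamming distance. Apply Lemma 3.5(2) with $\lambda=\sqrt\sigma$, once to $\nu$ and once to $\pi_{x,y}$. By Lemma 4.2,
$$|\mathbb E_\nu F-\mathbb E_{\pi_{x,y}}F|\le8\sqrt\sigma\,m+4\sqrt\sigma\,m\le\varepsilon m.$$
Kantorovich duality gives the required coupling, and Theorem 4.1 follows. ∎

At $(x,y)=(1,1)$, an exact finder can turn the output $X$ into a true basis with two more calls: take a basis of $X$ and extend it. This changes at most $|X\triangle B|$ elements, for any basis $B$, so it at most doubles the error.

### 4.2 An algorithm for counting based on sampling

We obtain the count by the standard method of integrating the expected size of a sample.

**Theorem 4.7.** *Let $(x,y)$ be admissible, let $\varepsilon\in(0,1)$, and put $\alpha=\min(\varepsilon/6,1/x,1/y)$. There is $\eta=\mathrm{poly}(\alpha)$ such that, for every matroid $M$ and every $\eta$-finder, Algorithm 2 makes $\mathrm{poly}(1/\alpha)$ calls and returns $\hat z$ with*
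$$|\hat z-\log T_M(x,y)|\le\varepsilon m$$
*with probability at least $9/10$. If the finder is $L$-local, then $L^{\mathrm{poly}(1/\alpha)}$ queries suffice, including uniform samples from $E$.*

> **Algorithm 2:** Count-Levels$(M,x,y,\varepsilon)$
>
> 1. Let $a=1/\max(x-1,\alpha)$ and $b=\max(y-1,\alpha)$.
> 2. Split $[2\log\alpha,0]$ into $n=\lceil2\alpha^{-1}\log(1/\alpha)\rceil$ intervals of equal length $\kappa$. Let $t_1,\dots,t_n$ be their right endpoints.
> 3. For each $i$, run Algorithm 1 at $(1+e^{-t_i}/a,\ 1+e^{t_i}b)$ with accuracy $\alpha^2/2$, independently $\Theta(\alpha^{-4}\log(1/\alpha))$ times. In each run, test one uniform element for membership in the output. Let $p_i$ be the fraction of successes.
> 4. Obtain $p_0$ in the same way at $(1,1)$.
> 5. Return $\hat z=m\big(\kappa\sum_{i=1}^np_i-p_0\log a\big)$.

**Proof of Theorem 4.7.** The resource bounds follow from Theorem 4.1. Define
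$$\psi(t)=\log\sum_{A\subseteq E}e^{t|A|}a^{r(A)}b^{|A|-r(A)}.$$
By (1) with $\sigma=\alpha$, the number $\psi(0)-r(E)\log a$ is within $\alpha m$ of $\log T_M(x,y)$. Since $\alpha\le b\le a\le1/\alpha$, we have $0\le\psi(2\log\alpha)\le\alpha m$.

The derivative $\psi'(t)$ is the expected size of a sample at the admissible point $(1+e^{-t}/a,\,1+e^tb)$. It is nondecreasing and lies in $[0,m]$. As $\kappa\le\alpha$, the Riemann sum $\kappa\sum_i\psi'(t_i)$ is within $\alpha m$ of $\psi(0)-\psi(2\log\alpha)$.

By Theorem 4.1 and Hoeffding's inequality, with probability at least $9/10$ we have $|mp_0-r(E)|\le\alpha^2m$ and $|mp_i-\psi'(t_i)|\le\alpha^2m$ for all $i\ge1$. These errors contribute at most $3\alpha^2m\log(1/\alpha)\le3\alpha m$. The total error is at most $6\alpha m\le\varepsilon m$. ∎

**Corollary 4.8.**

1. *Given a rank oracle for any matroid, $\mathrm{poly}(1/\varepsilon)$ adaptive rounds and $m\cdot\mathrm{poly}(1/\varepsilon)$ rank queries suffice to sample a set $\varepsilon$-close to a uniform basis. They also suffice to estimate the logarithm of the number of bases within $\varepsilon m$, with probability at least $9/10$.*
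2. *For any class of inputs defining matroids, the following are equivalent, where $L$ may depend on the accuracy but not on the input.*
   - *For every $\eta>0$, there is an $L$-local $\eta$-finder.*
   - *For every $\varepsilon>0$, there is an $L$-local procedure that, given $A$ and $N$, returns a set $\varepsilon$-close to a uniform basis of $N$ over $A$.*

*Proof.* For (1), order $N$ and query, in one round, the rank of $A$ together with each prefix of $N$. The elements at which the rank increases form a basis of $N$ over $A$. This is a $0$-finder.

For (2), a sampler whose output is intersected with $N$ is a finder. Conversely, apply Theorem 4.1 to the matroid on $E$ with rank function $X\mapsto r(A\cup(X\cap N))-r(A)$. A call $(A',N')$ in this matroid is the call $(A\cup(A'\cap N),\,N'\cap N)$ in $M$. ∎

### 4.3 An algorithm for finding bases based on effective resistance

**High-level idea.** The greedy algorithm keeps a column $v_e$ if it is outside the span of the set $C_e$ of earlier columns. This test is not local. We replace it by a test on
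$$R_e=v_e^\top H_e^{-1}v_e,\qquad H_e=\xi I+\sum_{f\in C_e}v_fv_f^\top.$$
For a graph, $R_e$ is the effective resistance between the ends of $e$ in the network $C_e$, after joining every vertex to a common ground with conductance $\xi$. It can be approximated by a truncated Neumann series, as in [3, 23]. Integrality forces $R_e$ to be large for most columns that greedy keeps, and small for most of the others.

**Theorem 4.9.** *For every $\eta\in(0,1)$, Algorithm 3 is an $L$-local $\eta$-finder for $d$-sparse matrices, with $L=\exp\big((d/\eta)^{O(1/\eta)}\big)$. Graphic matroids of graphs with maximum degree $d$ have an $O(d/\eta)$-local $\eta$-finder.*

> **Algorithm 3:** Find-Resistance$(V,A,N,\eta)$
>
> 1. Let $p=\lceil4/\eta\rceil$, $D=dp$, $t=(2D^4)^{2/\eta}$, $\xi=t^{-2}$ and $\ell=\lceil2D^2t^2\log(D^2t^2)\rceil$.
> 2. Replace each indeterminate by an independent uniform element of $\{1,\dots,p\}$. Let $v_e$ be the resulting columns.
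> 3. Order $N\setminus A$ by independent uniform labels. For $e\in N\setminus A$, let $C_e$ consist of $A$ and the elements before $e$.
> 4. Return the set of $e\in N\setminus A$ for which
> $$\tilde R_e:=\frac1{2D^2}\sum_{i=0}^{\ell-1}v_e^\top\Big(I-\frac{H_e}{2D^2}\Big)^iv_e\ \ge\ t-1.$$

**Proof of Theorem 4.9.** Call two columns adjacent if both are nonzero in some row. Each column has at most $d^2$ neighbours, and $\tilde R_e$ depends only on columns within distance $\ell$ of $e$. This gives the bound on $L$.

The substituted matrix has absolute row and column sums at most $D$, and hence operator norm at most $D$. So the spectrum of $H_e$ lies in $[\xi,2D^2]$, and
$$0\le R_e-\tilde R_e\le(D^2/\xi)\,e^{-\ell\xi/(2D^2)}\le1.$$
Therefore a kept column has $1+R_e\ge t$, and a rejected column has $R_e<t$.

*Comparison with greedy.* Extend the order by placing $A$ first, and define $C_e$ and $R_e$ accordingly for $e\in A$. Let $G$ be the greedy basis of $A\cup N$ in the substituted matrix. Let $\gamma_e$ be the squared distance from $v_e$ to the span of the columns in $C_e$. Then $\gamma_e\le D^2$ and $\gamma_e\le\xi R_e$. The Gram determinant of independent integer vectors is a positive integer, so
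$$\prod_{e\in G}\gamma_e\ge1.\tag{11}$$

Suppose that $n_1$ elements of $G\setminus A$ are rejected. Each has $\gamma_e<1/t$, so (11) gives $t^{n_1}\le D^{2m}$.

Suppose that $n_2$ elements outside $G$ are kept. The matrix determinant lemma gives
$$\prod_{e\in A\cup N}(1+R_e)=\det\Big(I+\xi^{-1}\sum_{e\in A\cup N}v_ev_e^\top\Big)\le(2D^2/\xi)^{|G|}.$$
By (11), the factors with $e\in G$ have product at least $\xi^{-|G|}$. Hence $t^{n_2}\le(2D^2)^m$. The output thus differs from $G\setminus A$ in at most $m\log(2D^4)/\log t=\eta m/2$ elements.

*Effect of the substitution.* Let $r'\le r$ be the rank function after substitution. For a fixed $X\subseteq E$, choose a nonsingular square submatrix of order $r(X)$ within the columns $X$. Its determinant is a nonzero polynomial of degree at most $m$.

At the chosen point, this submatrix has corank at least $k=r(X)-r'(X)$. After invertible row operations with constant coefficients, $k$ of its rows vanish there. So the determinant vanishes with multiplicity at least $k$, and Lemma A.1 gives $\mathbb E[r(X)-r'(X)]\le m/p$.

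Put $G'=G\setminus A$. Then $|G'|=r'(A\cup N)-r'(A)$, and the rank of $G'$ over $A$ in $M$ is at least $r'(A\cup N)-r(A)$. Thus $G'$ becomes a basis of $N$ over $A$ after at most $r(A)-r'(A)$ deletions and $r(A\cup N)-r'(A\cup N)$ insertions. Their expected total is at most $2m/p\le\eta m/2$.

*Graphs.* Define $C_e$ as in step 3. Keep $e$ if one of its ends lies in a component of $C_e$ that has fewer than $2/\eta$ vertices and misses the other end. This takes $O(d/\eta)$ queries. The only errors are greedy edges that merge two components with at least $2/\eta$ vertices each. There are at most $2m$ non-isolated vertices, so there are at most $\eta m$ such merges. ∎

The following matrices are $d$-sparse for a constant $d$:

- boundary matrices of simplicial complexes of bounded degree;
- biadjacency matrices of bounded-degree bipartite graphs with a separate indeterminate for each edge, which represent transversal matroids;
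- generic rigidity matrices of bounded-degree graphs in any fixed dimension, with one column per edge.

Say that a sequence of $d$-sparse matrices *converges locally* if, for each radius, the distribution of the neighbourhood of a uniform column converges. Neighbourhoods include the entries. They are taken up to renaming rows, columns and indeterminates, and up to changing the signs of rows and columns.

**Corollary 4.10.** *Fix an admissible $(x,y)$ and let $\varepsilon\in(0,1)$. For the matroid $M$ of any $d$-sparse matrix, each of the following takes $\exp(d^{\mathrm{poly}(1/\varepsilon)})$ queries. For graphs of maximum degree $d$, each takes $d^{\mathrm{poly}(1/\varepsilon)}$ queries.*

1. *Deciding membership of an element in a random set that is $\varepsilon$-close to $\pi_{x,y}$.*
2. *Estimating $\log T_M(x,y)$ within $\varepsilon m$, with probability at least $9/10$.*
3. *Estimating $\mathbb P_{A\sim\pi_{x,y}}[e\in A]$ within $\varepsilon$, with probability at least $9/10$, for any given $e$ outside an exceptional set of size at most $\varepsilon m$.*

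*Moreover, $m^{-1}\log T_M(x,y)$ converges along every locally convergent sequence of $d$-sparse matrices.*

*Proof.* Items (1) and (2) combine Theorems 4.1, 4.7 and 4.9.

For (3), use the sampler with accuracy $\varepsilon^2/2$. The errors of its marginals sum to at most $\varepsilon^2m/2$, so at most $\varepsilon m$ of them exceed $\varepsilon/2$. Estimate the sampler's marginal at $e$ from $O(\varepsilon^{-2})$ independent runs.

For the last statement, the proof of Theorem 4.7 also shows that $|\mathbb E\hat z-\log T_M(x,y)|\le\varepsilon m$. The sampler uses only independent, identically distributed random labels on columns and on indeterminates, and $\tilde R_e$ is unaffected by sign changes. Hence $\mathbb E\hat z/m$ is the average over columns of a fixed function of a bounded-radius neighbourhood. This average converges along the sequence, and $\varepsilon$ is arbitrary. ∎

For a graph and $(x,y)=(1,1)$, the probability in item (3) is the effective resistance of the edge $e$.

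## 5 Conclusion

Up to additive error $\varepsilon m$, sampling the bases of any matroid and estimating the logarithm of their number both reduce to $\mathrm{poly}(1/\varepsilon)$ searches for a basis of a minor. Regularized effective resistances make these searches local for sparse matrices in characteristic zero.

The bounds are far too large for practical use, and we report no experiments. We leave open whether sparse matrices over finite fields have local finders, and whether the number of queries for graphs can be made polynomial in $1/\varepsilon$ at every admissible point.

## A Standard inequalities

Besides the chain rule, convexity and data processing, we use the variational inequality for relative entropy. For every real function $F$,
$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu F-\log\mathbb E_\mu e^F.\tag{A.1}$$

Kantorovich duality states that the least expected distance over couplings of two distributions on a finite metric space equals the largest difference between their expectations of a $1$-Lipschitz function.

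**Lemma A.1** (Schwartz–Zippel with multiplicities [15]). *Let $P$ be a nonzero polynomial of total degree at most $k$ over a field. Choose its variables independently and uniformly from a set of $p$ field elements. The expected multiplicity with which $P$ vanishes at the chosen point is at most $k/p$.*

## B Missing proofs of Section 3

**Proof of Lemma 3.5.** By continuity, we may assume that $\nu$ is strictly positive. Let $\Psi(p,q)=p\log(p/q)-p+q$.

(1) First let $\beta',\beta$ be strictly positive distributions on subsets, with marginals $p'_z,p_z$. Suppose that the generating polynomial $g$ of $\beta$ is log-concave. Its tangent inequality at the all-ones vector is $\log g(v)\le\sum_zp_z(v_z-1)$. Apply (A.1) to $F(X)=\sum_{z\in X}\log v_z$ with $v_z=p'_z/p_z$. This gives
$$\sum_z\Psi(p'_z,p_z)\le\mathrm{KL}(\beta'\|\beta).\tag{B.1}$$

For $\rho\in\{\nu,\mu\}$, define
$$G_B^\rho(t)=\sum_{X\supseteq B}\rho(X)(1-t)^{|X\setminus B|},\qquad c^\rho_{B,z}=G^\rho_{B+z}/G^\rho_B.$$
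Then $\rho_t(B)=t^{|B|}G_B^\rho(t)$ and $\frac{d}{dt}G_B^\rho=-\sum_{z\notin B}G_{B+z}^\rho$. Differentiating
$$\phi(t)=\mathrm{KL}(\nu_t\|\mu_t)=\sum_Bt^{|B|}G_B^\nu\log(G_B^\nu/G_B^\mu)$$
gives
$$\phi'(t)=\sum_B\nu_t(B)\sum_{z\notin B}\Psi(c^\nu_{B,z},c^\mu_{B,z}).\tag{B.2}$$

Let $0<t<1$, and condition on the kept set being $B$. Under $\rho$, the deleted set has marginals $(1-t)c^\rho_{B,z}$. Under $\mu$, its generating polynomial is log-concave, by strong log-concavity. Apply (B.1) to the two conditional laws and average over $B\sim\nu_t$. Homogeneity of $\Psi$ and the chain rule yield
$$(1-t)\phi'(t)\le\phi(1)-\phi(t).$$
Thus $(\phi(1)-\phi(t))/(1-t)$ is nondecreasing. Its value at $t=0$ is $\phi(1)$, so $\phi(t)\le t\phi(1)$. Letting $t\to1$ also gives $\phi(1)\le\phi'(1)$.

(2) We use Herbst's argument. Let $\chi(\lambda)=\log\mathbb E_\mu e^{\lambda F}$, and let $\nu^\lambda\propto e^{\lambda F}\mu$. Write $\Delta_{B,z}=F(B+z)-F(B)$. Applying $\phi(1)\le\phi'(1)$ and (B.2) to $\nu^\lambda$ gives
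$$\lambda\chi'(\lambda)-\chi(\lambda)=\mathrm{KL}(\nu^\lambda\|\mu)\le\sum_B\sum_{z\notin B}\nu^\lambda(B+z)\big(\lambda\Delta_{B,z}-1+e^{-\lambda\Delta_{B,z}}\big)\le\lambda^2m.$$
The last step uses $u-1+e^{-u}\le u^2$ for $|u|\le1$, and the fact that only $m$ points $z$ contribute.

Hence $(\chi(\lambda)/\lambda)'\le m$, and so $\chi(\lambda)\le\lambda\mathbb E_\mu F+\lambda^2m$ on $(0,1]$. By (A.1),
$$\mathbb E_\nu F-\mathbb E_\mu F\le\mathrm{KL}(\nu\|\mu)/\lambda+\lambda m.$$
The same argument applies to $-F$. ∎
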